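# A RESTARTED PROJECTED CONJUGATE GRADIENT ALGORITHM WITH CUBE-ROOT COMPLEXITY IN CURVED VALLEYS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast a restarted projected Polak–Ribière–Polyak (PRP) conjugate gradient method travels along a narrow curved valley. The objective is $f=\phi+\frac{\kappa}{2}\|c\|^2$, where $c$ has $r$ components and $\kappa$ is large. We assume bounded first and second derivatives of $\phi\ge0$ and $c$, a Jacobian of uniformly full rank, a bounded level set and an initial value bounded independently of $\kappa$. Convexity is not assumed. The line search is exact or of Armijo type, and the restart period is at least $r+1$ or at least a suitable multiple of $\log\kappa$. The gradient along the valley is then reduced to $\varepsilon$ in $O(\kappa^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2})$ cycles. Under a Polyak–Łojasiewicz inequality, the problem is solved to accuracy $\varepsilon$ in $O(\kappa^{1/3}+\log(1/\varepsilon))$ cycles. For the logarithmic period, the constants do not depend on $r$ or on the dimension. The exponent $1/3$ is optimal in the following sense. If the data are $C^4$ and the valley is curved in every direction, then any method that never steps past the first stationary point on a search line needs at least a constant times $\kappa^{1/3}$ iterations to travel a fixed distance.

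2010 *Mathematics subject classification*: primary 90C30; secondary 65K05, 90C60.

*Keywords and phrases*: PRP method, projected method, restart, penalty function, global complexity.

## 1. Introduction

Conjugate gradient methods are preferred to steepest descent largely because they make rapid progress along narrow curved valleys. Our aim is to measure this progress. We consider the problem

$$\min f(x),\quad x\in\mathbb R^n, \tag{1.1}$$

and iterations $x_{k+1}=x_k+\alpha_kd_k$. Write $g=\nabla f$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The Polak–Ribière–Polyak (PRP) method uses

$$d_0=-g_0,\qquad d_k=-g_k+\frac{g_k^Ty_{k-1}}{\|g_{k-1}\|^2}\,d_{k-1}.$$

Cheng [4] and An et al. [1] obtain descent under any line search by projecting the second term onto the orthogonal complement of $g_k$. Huang et al. [11] combine this projection with the conjugacy condition of Dai and Liao [6]. They prove that $\liminf\|g_k\|=0$, a property that steepest descent also has. Their experiments show much more. For example, Rosenbrock's function and its extended versions [17] are minimized in about 30 iterations.

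Rosenbrock's function belongs to the family

$$f(x)=\phi(x)+\frac{\kappa}{2}\|c(x)\|^2,\qquad c:\mathbb R^n\to\mathbb R^r,\quad 1\le r<n, \tag{1.2}$$

of quadratic penalty functions. The valley lies along the manifold $\{c=0\}$. There the Hessian has $r$ eigenvalues of order $\kappa$ and the others are bounded, so $\kappa$ plays the role of a condition number.

Luenberger [16] proposed restarting the conjugate gradient method every $r+1$ steps on such functions, in order to remove the large eigenvalues from the asymptotic rate. Cohen [5] proved $n$-step quadratic convergence of restarted methods. Both analyses describe the final approach to a minimizer, and neither bounds the time spent following the valley.

The global bounds known to us for conjugate gradient methods do not use the structure (1.2). Das Gupta et al. [7] give strongly convex examples on which the PRP method is no better than steepest descent. The bounds for safeguarded conjugate gradient methods [3, 13] and for accelerated gradient methods [2] contain at least the square root of the Lipschitz constant of $g$, which here is of order $\sqrt\kappa$.

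Separated scales have been exploited by gradient methods that alternate short and long steps. Kelner et al. [14] treat sums of noninteracting strongly convex functions. Davis et al. [8] treat ravines near minimizers with fourth-order growth. We share with these papers the splitting of the gradient into components across and along the valley.

**Remark 1.1.** A tangential step of length $s$ gains about $s$ in $\phi$ and loses about $\kappa s^4$ in the penalty term. This suggests steps of length $\kappa^{-1/3}$, and we do not claim this heuristic as new. The difficulty is to prove that a conjugate gradient method finds such steps. After one of them the gradient has size about $\kappa^{1/3}$, while its useful component is bounded. The method must then recover the tangent direction to within an angle of order $\kappa^{-1/3}$, although the Hessian changes from step to step.

We prove that the direction of Huang et al., restarted periodically, does this. Under the regularity assumptions of Section 3, the results are as follows.

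(i) Let the restart period be at least $r+1$, or at least a suitable multiple of $\log\kappa$. Then $O(\kappa^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2})$ cycles reduce the gradient along the valley to $\varepsilon$. Under a Polyak–Łojasiewicz inequality, $O(\kappa^{1/3}+\log(1/\varepsilon))$ cycles solve (1.1) to accuracy $\varepsilon$. The classical restarted PRP method is included.

(ii) In a $C^4$ valley that is curved in every direction, no choice of search directions improves the exponent $1/3$, provided that the line search does not pass the first stationary point. This applies also to Newton and quasi-Newton descent directions.

(iii) From a feasible starting point, the algorithm applied to a single penalty function finds an $\varepsilon$-KKT point of $\min\{\phi:c=0\}$ in $O(\varepsilon^{-2}\min\{r,\log(1/\varepsilon)\})$ iterations.

For comparison with (iii), the first-order penalty method of Lin et al. [15] has a bound of order $\varepsilon^{-3}$, up to logarithms, for nonconvex constraints under a weaker regularity condition. The order $\varepsilon^{-2}$ is known for methods that solve linear systems with the constraint Jacobian [10]. Our algorithm sees only $f$ and $g$.

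Section 2 states the algorithm. Section 3 establishes its global complexity, and Section 4 proves the lower bounds.

## 2. A restarted projected PRP conjugate gradient algorithm

We first specify the direction. Fix $t\in[0,1)$ and a restart period $m\ge1$. Let

$$d_k=\begin{cases}-g_k&\text{if } m \text{ divides } k,\\[2pt] -g_k+\beta_k\Big(I-\dfrac{g_kg_k^T}{\|g_k\|^2}\Big)d_{k-1}&\text{otherwise,}\end{cases}\qquad \beta_k=\frac{g_k^T(y_{k-1}-ts_{k-1})}{\|g_{k-1}\|^2+t_kg_k^Td_{k-1}}, \tag{2.1}$$

where $t_k=t$ if $y_{k-1}^Td_{k-1}\ge0$ and $t_k=0$ otherwise. Apart from the restarts, this is the direction in [11]. As observed there, $g_k^Td_k=-\|g_k\|^2$, and the denominator of $\beta_k$ is at least $(1-t)\|g_{k-1}\|^2$.

For the step length we allow either of two rules.

**(E)** $\alpha_k$ is the smallest positive zero of $g(x_k+\alpha d_k)^Td_k$.

**(A)** Fix $\delta\in(0,1/2)$, $\rho\in(0,1)$ and $\varepsilon_0>0$. Accept the trial step

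$$\bar\alpha_k=\frac{\varepsilon_0\|g_k\|^2}{|d_k^T(g(x_k+\varepsilon_0d_k)-g_k)|}$$

if it is finite and satisfies

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{2.2}$$

Otherwise take the largest $\alpha\in\{1,\rho,\rho^2,\ldots\}$ that satisfies (2.2).

Rule (A) is the rule in [11] with the usual Armijo term in place of $-\delta\alpha^2\|d_k\|^2$.

It is convenient to set

$$p_k=d_k/\|g_k\|^2,\qquad \tau_k=\alpha_k\|g_k\|^2,\qquad \psi_k(\tau)=f(x_k+\tau p_k).$$

Then $\psi_k'(0)=-1$, and (2.2) reads $\psi_k(\tau)\le\psi_k(0)-\delta\tau$. For $f\in C^2$, the trial value of $\tau$ is the reciprocal of the modulus of the mean of $\psi_k''$ over the *probe interval* $[0,\varepsilon_0\|g_k\|^2]$.

**Proposition 2.1.** *Suppose that $|\psi_k''|\le1/T$ on $[0,T]$ and, under rule (A), also on the probe interval. Then*

$$f(x_k)-f(x_{k+1})\ge\delta\rho\min\{T,\|g_k\|^2\}.$$

**Proof.** On $[0,T)$ we have $\psi_k'<0$, and on $[0,T]$ we have $\psi_k(\tau)\le\psi_k(0)-\tau/2$. Thus rule (E) gains at least $T/2$. Under rule (A) the trial value of $\tau$ is at least $T$, so it gains at least $\delta T$ if accepted. Otherwise backtracking starts from $\tau=\|g_k\|^2$. Every $\tau\le T$ is acceptable, so $\tau_k\ge\min\{\|g_k\|^2,\rho T\}$. □

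**Algorithm 2.2** (Restarted projected PRP algorithm).

Step 0. Choose $x_0$, $t$, $m$ and one of the rules (E) and (A). Set $k:=0$.

Step 1. If $g_k=0$, stop.

Step 2. Form $d_k$ by (2.1), and obtain $\alpha_k$ from the chosen rule.

Step 3. Put $x_{k+1}:=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

**Remark 2.3.** Under rule (E) we have $g_k^Td_{k-1}=0$, so Algorithm 2.2 is the classical restarted PRP method. Under rule (A) an iteration uses two gradients. A *cycle* consists of the $m$ iterations starting from some $x_{jm}$. If the algorithm stops, we regard all later iterates as equal to the last one.

## 3. Global complexity

Let $f$ be given by (1.2), and let $J$ be the Jacobian of $c$. We make two assumptions, in which $M\ge1$ is a constant.

**Assumption 3.1.** We have $\phi\ge0$ and $f(x_0)\le M$, and the level set $\Omega=\{x:f(x)\le f(x_0)\}$ is bounded.

**Assumption 3.2.** The functions $\phi$ and $c$ are $C^2$. The operator norms of their first and second derivatives are at most $M$ at all points within distance 1 of $\Omega$. Moreover, $\|J(x)^T\lambda\|\ge\|\lambda\|/M$ for all $x\in\Omega$ and $\lambda\in\mathbb R^r$.

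Throughout this section, $\kappa\ge\kappa_0$ for a sufficiently large $\kappa_0$, and rule (A) is used with $\varepsilon_0\le1/\kappa$. Unless stated otherwise, $\kappa_0$ and all constants, including those implied by $O(\cdot)$ and $\asymp$, depend only on $M$, $\delta$ and $\rho$. The size of the gradient along the valley is

$$\gamma(x)=\min_\lambda\|\nabla\phi(x)+J(x)^T\lambda\|,$$

which is the norm of the projection of $g(x)$ onto $\ker J(x)$.

**Remark 3.3.** On $\Omega$ we have $\|c\|^2\le2M/\kappa$. Since $g=\nabla\phi+\kappa J^Tc$, it follows that

$$\|g\|=O(\sqrt\kappa),\qquad \|c\|\le M(\|g\|+M)/\kappa. \tag{3.1}$$

Within distance 1 of $\Omega$ we have $\|\nabla^2f\|\le L\kappa$ for a constant $L\ge1$. By Proposition 2.1 with $T=\|g_{jm}\|^2/(L\kappa)$, the first step of each cycle satisfies

$$f(x_{jm})-f(x_{jm+1})\ge\delta\rho\|g_{jm}\|^2/(L\kappa). \tag{3.2}$$

We now study one cycle. Suppose that it starts at $\bar x\in\Omega$, with $\gamma=\gamma(\bar x)>0$. Put

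$$A=J(\bar x)^TJ(\bar x),\qquad V=\ker A,\qquad U=V^\perp.$$

Then $\dim U=r$, and the eigenvalues of $A$ on $U$ lie in $[M^{-2},M^2]$. Superscripts $U$ and $V$ denote orthogonal components. Define

$$\nu=\max\Big\{\frac1\kappa,\Big(\frac\gamma\kappa\Big)^{2/3}\Big\},\qquad \ell=\frac{\gamma}{\kappa\sqrt\nu},\qquad F(z)=\frac{f(\bar x+\ell z)}{\kappa\ell^2}.$$

We have $\ell\le\nu\le1/4$ and

$$\kappa\ell^2=\min\{\gamma^2,\kappa^{-1/3}\gamma^{4/3}\}. \tag{3.3}$$

Our goal is to show that the cycle decreases $F$ by a constant.

In the next three lemmas we number the iterates $z_k$ from $z_0=0$, and we continue the recursion without restarting. The symbols $g_k,y_k,p_k,\tau_k,\psi_k$ refer to $F$, and $G_k=\|g_k\|^2$. The scaling has three effects. The parameter $t$ in the numerator of $\beta_k$ becomes $t/\kappa$. The probe interval becomes a subinterval of $[0,G_k]$. Backtracking starts from $\tau=\kappa G_k$, so the decrease in Proposition 2.1 becomes $\delta\rho\min\{T,\kappa G_k\}$.

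Put $\xi_k=g_{k+1}^Tp_k$ and $\theta_k=\beta_kG_{k-1}/G_k$. Then $p_0=-g_0/G_0$, $p_k^Ty_k=1+\xi_k$, and (2.1) gives

$$p_k=\theta_kp_{k-1}-(1+\theta_k\xi_{k-1})\frac{g_k}{G_k}, \tag{3.4}$$

$$\theta_k(1+t_k\xi_{k-1})=\frac{g_k^Ty_{k-1}-(t/\kappa)\tau_{k-1}\xi_{k-1}}{G_k}. \tag{3.5}$$

Finally, write

$$w_k=g_k^U,\quad h_k=g_k^V,\quad u_k=p_k^U,\quad v_k=p_k^V,\qquad \omega_k=\frac{\sqrt\nu\,\|v_k\|}{\|u_k\|},$$

with $\omega_k=\infty$ if $u_k=0$. The number $\omega_k$ measures the alignment of the search direction with the valley. Note that $\|h_0\|=\sqrt\nu$ and $\omega_0=\nu/\|w_0\|$.

**Lemma 3.4.** *Suppose that $\|w_0\|\le1$, and let $B=\{z:\|z^U\|\le1,\ \sqrt\nu\|z^V\|\le1\}$. For $z\in B$ and $v\in V$, the matrix $E(z)=\nabla^2F(z)-A$ satisfies*

$$\|E(z)\|=O(\nu+\nu\|z^V\|)=O(\sqrt\nu),\qquad \|(E(z)v)^V\|=O(\nu\|v\|).$$

**Proof.** Let $x=\bar x+\ell z$. Then $\|x-\bar x\|\le\nu+\nu\|z^V\|\le2\sqrt\nu\le1$. From

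$$\kappa\ell w_0=\kappa J(\bar x)^Tc(\bar x)+(\nabla\phi(\bar x))^U$$

we get $\|c(\bar x)\|=O(\nu)$. Hence

$$c(x)=c(\bar x)+\ell J(\bar x)z^U+O(\|x-\bar x\|^2)=O(\nu).$$

With $Z=J(x)-J(\bar x)=O(\|x-\bar x\|)$, it follows that

$$\nabla^2F(z)=J(x)^TJ(x)+\sum_ic_i(x)\nabla^2c_i(x)+\frac{\nabla^2\phi(x)}{\kappa}=A+J(\bar x)^TZ+Z^TJ(\bar x)+O(\nu).$$

The two terms containing $Z$ vanish as bilinear forms on $V\times V$. This gives both estimates. □

The next lemma is the core of the analysis. The alignment improves geometrically until a long step is taken, and the nonlinear errors remain summable however many steps this requires.

**Lemma 3.5.** *There are constants $\eta_0\in(0,1)$, $q>1$ and $C$ with the following property. Let $0<\eta\le\eta_0$, $\|w_0\|\le\eta$ and $\omega_i\le\eta$ for all $i<k$. Then $\omega_{i+1}\ge q\omega_i$ for all $i<k$. If also $\omega_k>\eta$, then*

$$F(z_k)-F(z_{k+1})\ge\eta^2/C.$$

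**Proof.** Put $K=10M^8$ and $q=(1-1/(2K+4))^{-1/2}$. Let $\chi>0$ be a small absolute constant. We write $X\approx Y$ if $|X/Y-1|$ is at most an absolute multiple of $\chi$. We fix $\chi$ first and $\eta_0$ last. No implied constant depends on $k$ or $\eta$.

We prove by induction on $k$ that

$$\begin{gathered}\sum_{i=1}^k|\theta_i-1|\le\chi,\qquad\text{and for all } i<k,\qquad |\xi_i|\le\chi,\qquad \|h_{i+1}-h_0\|\le\chi\sqrt\nu,\\ \tfrac12\le\tau_iu_i^TAu_i\le2,\qquad G_{i+1}\|u_i\|^2\le K,\qquad \omega_{i+1}\ge q\omega_i.\end{gathered} \tag{3.6}$$

For $k=0$ there is nothing to prove. Assume (3.6). Part (i) below draws some consequences. Parts (ii)–(vi) advance the induction when $\omega_k\le\eta$, and part (vii) treats the case $\omega_k>\eta$.

(i) *The size of $p_k$.* Let $S_k=\sum_{i=0}^k1/G_i$ and $\sigma_k=\|v_k\|^2/\|p_k\|^2$. By (3.4),

$$\|p_i\|^2=\theta_i^2\|p_{i-1}\|^2+(1-\theta_i^2\xi_{i-1}^2)/G_i.$$

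Also, $-v_k$ is a combination of the vectors $h_i/G_i$, $i\le k$, with coefficients $\approx1$. Hence $\|p_k\|^2\approx S_k$ and $\|v_k\|\approx\sqrt\nu S_k$, so that $\sigma_k\approx\nu S_k$. Therefore

$$\sqrt\nu\|v_k\|\approx\sigma_k,\qquad -h^Tv_k\approx\sigma_k\quad\text{whenever }\|h-h_0\|\le\chi\sqrt\nu. \tag{3.7}$$

Equation (3.4) also gives $\|u_k\|\le2\|u_{k-1}\|+2G_k^{-1/2}$ for $k\ge1$, while $\|u_0\|\le G_0^{-1/2}$. Thus

$$G_k\|u_k\|^2\le K':=(2\sqrt K+2)^2. \tag{3.8}$$

(ii) *The search segments.* Suppose that $\omega_k\le\eta$. Since $\sigma_i=\omega_i^2/(\omega_i^2+\nu)$, equation (3.7) and the geometric growth of $\omega_i$ give

$$\frac1{\|u_i\|}\approx\omega_i+\frac\nu{\omega_i}\quad(i\le k),\qquad \sum_{i=0}^k\frac1{\|u_i\|}=O\Big(\omega_k+\frac{\nu}{\omega_0}\Big)=O(\eta). \tag{3.9}$$

Let $I_i=\{z_i+\tau p_i:0\le\tau\le K'/\|u_i\|^2\}$. This segment covers the probe interval, and it contains $z_{i+1}$ if $i<k$. By (3.9), every $z\in I_0\cup\cdots\cup I_k$ has

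$$\|z^U\|=O(\eta),\qquad \sqrt\nu\|z^V\|=O(\eta\omega_k),$$

and so lies in $\frac12B$. As $\nu=\omega_0\|w_0\|\le\omega_k$, Lemma 3.4 gives $\|E(z)\|=O(\min\{\omega_k,\sqrt\nu\})$ at these points. Using $\sqrt\nu\|v_j\|\le\omega_k\|u_j\|$, we obtain for $i,j\le k$

$$\begin{gathered}\|E(z)p_j\|=O(\omega_k\|u_j\|),\qquad \|(E(z)p_j)^V\|=O(\sqrt\nu\|u_j\|),\\ p_i^TE(z)p_j=O(\omega_k\|u_i\|\|u_j\|).\end{gathered} \tag{3.10}$$

(iii) *The step length.* Along $I_k$ we have $\psi_k''=(1+O(\omega_k))u_k^TAu_k$. Hence the first zero of $\psi_k'$ and the trial step both have the form $(1+O(\omega_k))/u_k^TAu_k$, and both give points of $I_k$. At the trial step $\tau$ the decrease is $(\frac12+O(\omega_k))\tau$, so it is accepted. Under either rule,

$$\tau_ku_k^TAu_k=1+O(\omega_k),\qquad \xi_k=O(\omega_k),\qquad y_k=\tau_kAu_k+O(\omega_k/\|u_k\|). \tag{3.11}$$

In particular, $\tau_k\asymp\|u_k\|^{-2}$ and $\|y_k\|\le3M^4/\|u_k\|$. By (3.9) and (3.10),

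$$\|h_{k+1}-h_0\|=O\Big(\sqrt\nu\sum_{i=0}^k\frac1{\|u_i\|}\Big)=O(\eta\sqrt\nu).$$

This advances the bounds on $\xi_i$, $h_{i+1}$ and $\tau_i$ in (3.6).

(iv) *Consecutive gradients.* We claim that

$$g_k^Tg_{k+1}=O(\omega_k\tau_k). \tag{3.12}$$

For $k=0$ this follows from $g_0^Tg_1=-G_0\xi_0$ and (3.8). Let $k\ge1$. Both $\tau_{k-1}/G_k$ and $\tau_k/G_k$ are bounded below by a positive constant. Equation (3.5) therefore gives

$$g_k^Ty_{k-1}/G_k=\theta_k+O(\omega_{k-1}\tau_{k-1}/G_k).$$

Multiplying (3.4) by $y_{k-1}$, we find that

$$p_k^Ty_{k-1}=O(\omega_{k-1}\tau_{k-1}/G_k). \tag{3.13}$$

The symmetry of $A$ and (3.10) yield

$$\frac{p_{k-1}^Ty_k}{\tau_k}-\frac{p_k^Ty_{k-1}}{\tau_{k-1}}=O(\omega_k\|u_{k-1}\|\|u_k\|)=O(\omega_k/G_k).$$

So $p_{k-1}^Ty_k=O(\omega_k\tau_k/G_k)$. Multiplying (3.4) by $y_k$ gives

$$1+\xi_k=\theta_kp_{k-1}^Ty_k+(1+\theta_k\xi_{k-1})\big(1-g_k^Tg_{k+1}/G_k\big),$$

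and (3.12) follows. Consequently,

$$G_{k+1}\le\|y_k\|^2+2g_k^Tg_{k+1}\le\frac{9M^8+O(\eta)}{\|u_k\|^2}\le\frac K{\|u_k\|^2}.$$

(v) *The conjugacy parameter.* Put $R_k=1/(G_{k+1}\|u_k\|^2)$, so that $R_k\ge1/K$. By (3.5), (3.11) and (3.12),

$$\theta_{k+1}-1=O(\omega_kR_k). \tag{3.14}$$

If $\sigma_k\ge1/2$, then $w_{k+1}^Tu_k=\xi_k-h_{k+1}^Tv_k\ge1/3$ by (3.7). Hence

$$R_k\le9\qquad\text{if }\sigma_k\ge1/2. \tag{3.15}$$

If $\sigma_k<1/2$, then $\omega_k^2<\nu$. In this case (3.9) and $G_{k+1}\ge\|h_{k+1}\|^2\ge\nu/2$ give $R_k=O(\nu/\omega_k^2)$. In both cases $\omega_kR_k=O(\omega_k+\nu/\omega_k)$. Summing as in (3.9), we get

$$\sum_{i=1}^{k+1}|\theta_i-1|=O(\eta)\le\chi.$$

(vi) *Growth of the alignment.* We have $p_{k+1}=\theta_{k+1}(p_k-\lambda g_{k+1})$ with $\lambda\approx1/G_{k+1}$. Expand the squares below, using (3.7), the identity $w_{k+1}^Tu_k=\xi_k-h_{k+1}^Tv_k$ and the identity $\sigma_k/\|v_k\|^2=(1-\sigma_k)/\|u_k\|^2$. For small $\chi$ this gives

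$$\frac{\|u_k-\lambda w_{k+1}\|^2}{\|u_k\|^2}\le1+R_k\Big(\frac54-2\sigma_k\Big),\qquad \frac{\|v_k-\lambda h_{k+1}\|^2}{\|v_k\|^2}\ge1+\frac74R_k(1-\sigma_k).$$

The second right-hand side exceeds the first by at least $R_k/2$, and it is at most $1+2R_k$. Therefore

$$\frac{\omega_k^2}{\omega_{k+1}^2}\le1-\frac{R_k/2}{1+2R_k}\le1-\frac1{2K+4}=q^{-2}.$$

This completes the induction.

(vii) *The long step.* Suppose that $\omega_k>\eta$. By (3.7), $\sqrt\nu\|v_k\|\le2$ and $\|u_k\|\le2/\eta$. Since $z_k\in\frac12B$, the points $z_k+\tau p_k$ lie in $B$ for $0\le\tau\le\eta/4$.

They also lie in $B$ for $\tau$ in the probe interval. For $k\ge1$ this holds because $G_k\le K/\|u_{k-1}\|^2=O(\eta^2)$. For $k=0$ it holds because $-g_0\in B$.

At all these points Lemma 3.4 gives

$$|\psi_k''|=O(\|u_k\|^2+\nu\|v_k\|^2)=O(\eta^{-2}).$$

Finally, $\kappa G_k\ge\kappa\nu/2\ge1/2$. Proposition 2.1, with $T$ a small multiple of $\eta^2$, gives the asserted decrease. □

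Lemma 3.5 does not involve the dimension. To exploit a small value of $r$, we adapt Paige's recurrence for the loss of orthogonality in the Lanczos process [18]. The point is that any amplification of the errors is matched by an increase of $\omega_k$.

**Lemma 3.6.** *There is a constant $C_1>1$ such that, if $\|w_0\|\le\eta_0$ and $\omega_0,\ldots,\omega_r\le\eta_0$, then $\omega_r\ge C_1^{-r}$.*

**Proof.** The estimates in parts (i)–(vi) above hold for all $k\le r$. Define

$$\zeta_k=\sqrt{\tau_k}A^{1/2}u_k\in U,\qquad b_k=\frac{G_k}{(1+\theta_k\xi_{k-1})\sqrt{\tau_{k-1}\tau_k}}\quad(k\ge1),$$

and put $b_0=0$. Then $\|\zeta_k\|^2=1+O(\omega_k)$ and $b_k=O(1)$.

For $k<r$ we have $1/b_{k+1}\asymp R_k\|u_k\|/\|u_{k+1}\|$, while part (i) gives

$$\frac{\|v_{k+1}\|}{\|v_k\|}\approx\frac{S_{k+1}}{S_k}\approx1+(1-\sigma_k)R_k.$$

By (3.15), the last expression is at least $R_k/9$. Hence

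$$1/b_{k+1}=O(\omega_{k+1}/\omega_k). \tag{3.16}$$

From (3.10), (3.13) and (3.16),

$$\zeta_k^T\zeta_{k+1}=\sqrt{\tau_{k+1}/\tau_k}\;p_{k+1}^Ty_k+O(\omega_{k+1})=O(\omega_k/b_{k+1}+\omega_{k+1})=O(\omega_{k+1}). \tag{3.17}$$

Next, $w_0=-G_0u_0$, and (3.4) gives $w_k=G_k(\theta_ku_{k-1}-u_k)/(1+\theta_k\xi_{k-1})$ for $k\ge1$. Substitute these expressions into

$$w_{k+1}-w_k=\tau_kAu_k+O(\omega_k\sqrt{\tau_k}),$$

which follows from (3.11), and multiply by $A^{1/2}/\sqrt{\tau_k}$. With scalars $a_k=O(1)$, we obtain

$$A\zeta_k=a_k\zeta_k-b_{k+1}\zeta_{k+1}-b_k\zeta_{k-1}+O(\omega_k),\qquad 0\le k<r. \tag{3.18}$$

Here we have replaced the coefficient $\theta_kb_k$ of $\zeta_{k-1}$ by $b_k$. This is permitted because (3.14), (3.8) and (3.16) give in turn

$$(\theta_k-1)b_k=O\big(\omega_{k-1}\|u_k\|/\|u_{k-1}\|\big)=O(\omega_{k-1}/b_k)=O(\omega_k).$$

Let $\Gamma_k=\omega_k^{-1}\max_{i,j\le k}|\zeta_i^T\zeta_j-\delta_{ij}|$, where $\delta_{ij}$ is the Kronecker symbol. For $i<k<r$, inserting (3.18) into $\zeta_i^TA\zeta_k=\zeta_k^TA\zeta_i$ gives

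$$b_{k+1}\zeta_i^T\zeta_{k+1}=(a_k-a_i)\zeta_i^T\zeta_k+b_{i+1}\zeta_{i+1}^T\zeta_k+b_i\zeta_{i-1}^T\zeta_k-b_k\zeta_i^T\zeta_{k-1}+O(\omega_k).$$

When $i=k-1$, the two squared norms on the right combine to $b_k(\|\zeta_k\|^2-\|\zeta_{k-1}\|^2)=O(\omega_k)$. Thus the right-hand side is always $O((1+\Gamma_k)\omega_k)$. By (3.16) and (3.17), $\Gamma_{k+1}=O(1+\Gamma_k)$. Since $\Gamma_0=O(1)$, we have $\Gamma_r\le C_2^{r+1}$ for a constant $C_2$.

The $r+1$ vectors $\zeta_0,\ldots,\zeta_r$ lie in the $r$-dimensional space $U$, so their Gram matrix is singular. This forces $(r+1)\Gamma_r\omega_r\ge1$, and the lemma follows. □

We now return to the original variables and prove the main results.

**Theorem 3.7.** *Let Assumptions 3.1 and 3.2 hold, with $\kappa\ge\kappa_0$ and $\varepsilon_0\le1/\kappa$. There is a constant $C_0$, independent of $n$, $r$ and $\kappa$, with the following property. Suppose that either*

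(a) *$m\ge C_0\min\{r,\log\kappa\}$ and $D=C_0$, or*

(b) *$m\ge r+1$ and $D=C_0^{\,r}$.*

*Then every cycle of Algorithm 2.2 satisfies*

$$f(x_{jm})-f(x_{(j+1)m})\ge\frac1D\Big(\min\big\{\gamma(x_{jm})^2,\ \kappa^{-1/3}\gamma(x_{jm})^{4/3}\big\}+\frac{\|g(x_{jm})\|^2}{\kappa}\Big). \tag{3.19}$$

**Proof.** In view of (3.2), (3.3) and the monotonicity of $f(x_k)$, we may assume that $\gamma(x_{jm})>0$, and it suffices to bound the decrease of $F$. Take $\eta=\eta_0$ in case (a) and $\eta=\min\{\eta_0,C_1^{-r}/2\}$ in case (b). We show that some step of the cycle decreases $F$ by at least a constant times $\eta^2$.

If $\|w_0\|>\eta$, the first step does so by (3.2). Otherwise let $k$ be the first index with $\omega_k>\eta$. It exists by Lemma 3.5, and step $k$ gives the required decrease. It remains to check that $k<m$.

In case (b), Lemma 3.6 gives $k\le r$.

In case (a), note that $\omega_0\ge\nu\ge1/\kappa$. If $k\ge1$, then $1\ge\omega_{k-1}\ge q^{k-1}/\kappa$, so $k=O(\log\kappa)$. If $k>r$, Lemma 3.6 gives $1\ge\omega_{k-1}\ge q^{k-1-r}C_1^{-r}$, so also $k=O(r)$. Hence $k<m$ when $C_0$ is large enough. □

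**Theorem 3.8.** *Assume the hypotheses of Theorem 3.7, and let $0<\varepsilon<1$.*

(i) *Within $O(D(\kappa^{1/3}\varepsilon^{-4/3}+\varepsilon^{-2}))$ cycles, Algorithm 2.2 generates a point $x$ with*

$$\gamma(x)\le\varepsilon,\qquad \|c(x)\|\le M\varepsilon/\sqrt\kappa+M^2/\kappa.$$

(ii) *Let $f^*=\min f$, and suppose that the Polyak–Łojasiewicz inequality*

$$\|g(x)\|^2\ge2\mu(f(x)-f^*),\qquad x\in\Omega, \tag{3.20}$$

*holds for some $\mu>0$. Then within $O(D(\kappa^{1/3}+\log(1/\varepsilon)))$ cycles the algorithm generates a point with $f(x)-f^*\le\varepsilon$ and $\|g(x)\|\le\varepsilon$. Here the implied constant depends also on $\mu$.*

**Proof.** (i) Suppose that a cycle starts at a point where $\gamma>\varepsilon$ or $\|g\|>\sqrt\kappa\,\varepsilon$. By (3.19), it gains at least $D^{-1}\min\{\varepsilon^2,\kappa^{-1/3}\varepsilon^{4/3}\}$. The total gain is at most $M$. Hence a point where neither inequality holds is reached within the stated number of cycles, and (3.1) bounds $\|c\|$ there.

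(ii) We first show that

$$f(x)-f^*=O\big(\gamma(x)^2+\|g(x)\|^2/\kappa\big),\qquad x\in\Omega. \tag{3.21}$$

Write $W=\|g(x)\|$, and assume that $W>0$. Let $U$ be the range of $J(x)^T$, and consider the ball about $x$ of radius $\varrho=4M^2W/\kappa\le1$. By (3.1) and Assumption 3.2, on this ball

$$\|\nabla^2f-\kappa J(x)^TJ(x)\|=O(1+W)=O(\sqrt\kappa). \tag{3.22}$$

So $f$ is strongly convex, with modulus $\kappa/(2M^2)$, on the intersection of the ball with $x+U$. On the relative boundary of this set, $f\ge f(x)$. Hence $f$ attains its minimum over the set at a relatively interior point $x'$. We have $x'\in\Omega$ and $f(x)-f(x')\le W\varrho$. Moreover, $g(x')$ is orthogonal to $U$, so (3.22) gives

$$\|g(x')\|\le\gamma(x)+O(\sqrt\kappa\,\varrho)=\gamma(x)+O(W/\sqrt\kappa).$$

Applying (3.20) at $x'$ proves (3.21).

Let $\Delta_j=f(x_{jm})-f^*$, so that $\Delta_0\le M$. By (3.19) and (3.21), there is a constant $C$ such that

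$$\Delta_j-\Delta_{j+1}\ge\frac{\min\{\Delta_j,\kappa^{-1/3}\Delta_j^{2/3}\}}{CD}.$$

While $\Delta_j\ge1/\kappa$, concavity of the cube root gives

$$\Delta_j^{1/3}-\Delta_{j+1}^{1/3}\ge\frac{\kappa^{-1/3}}{3CD}.$$

This stage lasts $O(D\kappa^{1/3})$ cycles. Afterwards $\Delta_j$ decreases by the factor $1-1/(CD)$ in each cycle. Finally, (3.2) gives $\|g(x_{jm})\|^2=O(\kappa\Delta_j)$. So a further $O(D(1+\log(1/\varepsilon)))$ cycles achieve both tolerances. □

**Corollary 3.9.** *Suppose that $c(x_0)=0$ and that Assumptions 3.1 and 3.2 hold with the same $M$ for all large $\kappa$. For small $\varepsilon>0$, take $\kappa=2M^2/\varepsilon$, $\varepsilon_0\le1/\kappa$ and $m=\lceil C_0\min\{r,\log\kappa\}\rceil$. Then within $O(\varepsilon^{-2}\min\{r,\log(1/\varepsilon)\})$ iterations Algorithm 2.2 generates an $\varepsilon$-KKT point, that is, a point with*

$$\min_\lambda\|\nabla\phi(x)+J(x)^T\lambda\|\le\varepsilon,\qquad \|c(x)\|\le\varepsilon.$$

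**Proof.** Apply Theorem 3.8(i), and note that $\kappa^{1/3}\varepsilon^{-4/3}=O(\varepsilon^{-5/3})$. □

**Remark 3.10.** The usual choice $m=n$ falls under case (b). The bounds count iterations, and so under rule (A) they also bound the number of gradients. They do not count the function values used in backtracking, or the work inside an exact line search.

## 4. Lower bounds

In this section we show that the exponent $1/3$ and the conditions on the restart period cannot be substantially improved.

For the first result the search directions are arbitrary. We require only that, for a constant $\Lambda\ge1$, the oscillation of $f$ on each step is controlled by the decrease achieved:

$$\max_{[x_k,x_{k+1}]}f-\min_{[x_k,x_{k+1}]}f\le\Lambda\,(f(x_k)-f(x_{k+1})). \tag{4.1}$$

This holds with $\Lambda=1$ for any step along a descent direction that does not pass the first stationary point on the line. It holds with $\Lambda=1/\delta$ for any step that satisfies (2.2) and along which $f$ is convex. Bounding the number of segments of a descending polygonal path in a curved valley is an idea used by Jarre [12] for Nesterov's Chebyshev–Rosenbrock function.

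**Theorem 4.1.** *Fix $C^4$ functions $\phi\ge0$ and $c$, and a point $x_0$ with $c(x_0)=0$. Suppose that $\Omega$ is bounded for some $\kappa$. Let $\mathcal M=\{x:c(x)=0,\ \phi(x)\le\phi(x_0)\}$, and suppose that*

$$c''(x)[e,e]\ne0\qquad\text{for all }x\in\mathcal M\text{ and all nonzero }e\in\ker J(x). \tag{4.2}$$

*Then there is a constant $a>0$, depending only on $\phi$, $c$ and $x_0$, with the following property. For each $\Lambda\ge1$ and all sufficiently large $\kappa$, every sequence $x_0,\ldots,x_N$ satisfying (4.1) has*

$$N\ge a\,(\kappa/\Lambda)^{1/3}\|x_N-x_0\|^{4/3}.$$

**Proof.** Put $P=\frac12\|c\|^2$. Let $x\in\mathcal M$ and $\|e\|=1$. The second derivative of $P$ at $x$ in the direction $e$ is $\|J(x)e\|^2$. If this vanishes, the fourth derivative is $3\|c''(x)[e,e]\|^2$, which is positive by (4.2).

By compactness there are $a_1>0$ and $l_0\in(0,1]$ with the following property. For each such pair $(x,e)$, there is $j\in\{2,4\}$ such that the $j$th derivative of $P$ in the direction $e$ is at least $a_1$ throughout the ball of radius $2l_0$ about $x$. For large $\kappa$, the same derivative of $f$ is at least $a_1\kappa/2$ on that ball. The compact sets $\Omega$ decrease to $\mathcal M$ as $\kappa\to\infty$. So for large $\kappa$ every $x_k$ is within $l_0$ of $\mathcal M$.

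Consider a nonzero step $s_k$, and put $l=\min\{\|s_k\|,l_0\}$. With the appropriate $j$, form the $j$th forward difference of $f$ from $x_k$ in the direction of $s_k$, with spacing $l/j$. It is at least $(a_1\kappa/2)(l/j)^j$. It is at most $2^{j-1}$ times the oscillation in (4.1). Hence

$$\frac{a_1\kappa\,l^4}{4096}\le\Lambda\,(f(x_k)-f(x_{k+1})).$$

The total decrease is at most $\phi(x_0)$. For large $\kappa$ this forces $l=\|s_k\|$, and

$$\sum_k\|s_k\|^4\le\frac{4096\Lambda\phi(x_0)}{a_1\kappa}.$$

The theorem follows from Hölder's inequality $\|x_N-x_0\|^4\le N^3\sum_k\|s_k\|^4$. □

**Corollary 4.2.** *In the setting of Theorem 4.1, suppose that Assumptions 3.1 and 3.2 and inequality (3.20) hold with the same $M$ and $\mu$ for all large $\kappa$. Fix $m\ge r+1$ and $0<\varepsilon<\phi(x_0)-\min_{\mathcal M}\phi$. Then the number of iterations that the restarted PRP method with rule (E) needs to achieve $f(x_k)-f^*\le\varepsilon$ is of exact order $\kappa^{1/3}$ as $\kappa\to\infty$. No method satisfying (4.1) with fixed $\Lambda$ has a smaller order.*

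**Proof.** The upper bound is Theorem 3.8(ii). Since $f^*\le\min_{\mathcal M}\phi$, any point of the required accuracy has $\phi\le\min_{\mathcal M}\phi+\varepsilon<\phi(x_0)$. Its distance from $x_0$ is therefore bounded below independently of $\kappa$, and Theorem 4.1 applies. □

**Remark 4.3.** Corollary 4.2 applies to Rosenbrock's function

$$f(X,Y)=(1-X)^2+\kappa(Y-X^2)^2$$

with $x_0=(-1,1)$ and $m\ge2$. Here $c=\sqrt2(Y-X^2)$, and Assumptions 3.1 and 3.2 and condition (4.2) are immediate. On $\Omega$ we have $|X|\le3$. The identities

$$f_X+2Xf_Y=2(X-1),\qquad f_Y=2\kappa(Y-X^2)$$

then give $f\le10\|g\|^2$ for $\kappa\ge1$, which is (3.20).

The last result shows that a short restart period fails even in a straight valley.

**Proposition 4.4.** *Let $1\le m\le r$ and $\kappa\ge m$. There are a strongly convex quadratic of the form (1.2) and a starting point, satisfying Assumptions 3.1 and 3.2 with $M=3$ and (3.20) with $\mu=1$, for which Algorithm 2.2 needs at least $\kappa/(4\cdot121^m)$ cycles to halve $f-f^*$.*

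**Proof.** Let $n=r+1$, with coordinates $X_1,\ldots,X_n$. Take

$$\phi=\tfrac12X_n^2,\qquad c_i=\sqrt{\lambda_i}\,X_i,\qquad \lambda_i=1+\min\{i,m\}/m.$$

Start from $X_1=\cdots=X_m=1/\kappa$ and $X_n=1$, with the other coordinates zero. Then $f^*=0$ and $1\le2f(x_0)\le1+2m/\kappa$, and the stated assumptions hold.

On a convex quadratic both step rules are exact. Hence $x_{(j+1)m}=Q_j(H)x_{jm}$, where $H=\nabla^2f$ and $Q_j$ minimizes the resulting value of $f$ among polynomials of degree at most $m$ with $Q_j(0)=1$. Optimality of $Q_j$ gives

$$x_{(j+1)m}^THx_{(j+1)m}=x_{(j+1)m}^THQ_{j+1}(H)x_{jm}=x_{(j+2)m}^THx_{jm}.$$

By the Cauchy–Schwarz inequality, the ratios $f(x_{(j+1)m})/f(x_{jm})$ are nondecreasing, a fact due to Forsythe [9]. So it suffices to bound the first ratio.

Write $Q_0(\kappa\lambda)=1+\lambda\pi(\lambda)$, where $\deg\pi<m$, and put $Y=\max_{i\le m}|Q_0(\kappa\lambda_i)|$. Then $|\pi(\lambda_i)|\le1+Y$. Lagrange interpolation gives

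$$|\pi(1/\kappa)|\le(1+Y)\sum_{i=1}^m\frac{(2m)^{m-1}}{(i-1)!\,(m-i)!}\le b(1+Y),\qquad b=11^m.$$

Therefore

$$2f(x_m)\ge Q_0(1)^2+\frac{Y^2}\kappa\ge1-\frac{2b(1+Y)-Y^2}{\kappa}\ge1-\frac{2b+b^2}\kappa.$$

It follows that $f(x_m)/f(x_0)\ge1-2b^2/\kappa$. We may assume that $\kappa>2b^2$, since otherwise the assertion is trivial. Then $f(x_{jm})\ge(1-2jb^2/\kappa)f(x_0)$, which proves the result. □

Thus, for fixed $r$, the threshold $m=r+1$ in Theorem 3.7(b) is exact: any shorter period may require order $\kappa$ cycles. Likewise, a period $m\le\min\{r,0.1\log\kappa\}$ may require $\sqrt\kappa/4$ cycles. The condition in Theorem 3.7(a) is therefore sharp up to its constant.

## 5. Conclusion

Under Assumptions 3.1 and 3.2 and a Polyak–Łojasiewicz inequality, the restarted projected PRP method minimizes (1.2) in

$$O\big(\min\{r,\log\kappa\}\,(\kappa^{1/3}+\log(1/\varepsilon))\big)$$

iterations for a suitable restart period. In the curved valleys of Theorem 4.1, no method obeying (4.1) has a smaller exponent of $\kappa$, even with second derivatives.

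The lower bound does not cover nonmonotone methods, curvilinear searches or steps that jump over ridges. The upper bound does not cover the method without restarts, whose complexity in curved valleys is left open.

## References

[1] X.-M. An, D.-H. Li and Y. Xiao, "Sufficient descent directions in unconstrained optimization", *Comput. Optim. Appl.* **48** (2011) 515–532.

[2] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford, "'Convex until proven guilty': dimension-free acceleration of gradient descent on non-convex functions", *Proc. Mach. Learn. Res.* **70** (2017) 654–663.

[3] R. Chan–Renous-Legoubin and C. W. Royer, "A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression", *EURO J. Comput. Optim.* **10** (2022) Article 100044.

[4] W. Cheng, "A two-term PRP-based descent method", *Numer. Funct. Anal. Optim.* **28** (2007) 1217–1230.

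[5] A. I. Cohen, "Rate of convergence of several conjugate gradient algorithms", *SIAM J. Numer. Anal.* **9** (1972) 248–259.

[6] Y.-H. Dai and L.-Z. Liao, "New conjugacy conditions and related nonlinear conjugate gradient methods", *Appl. Math. Optim.* **43** (2001) 87–101.

[7] S. Das Gupta, R. M. Freund, X. A. Sun and A. Taylor, "Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses", arXiv:2301.01530.

[8] D. Davis, D. Drusvyatskiy and L. Jiang, "Gradient descent with adaptive stepsize converges (nearly) linearly under fourth-order growth", arXiv:2409.19791.

[9] G. E. Forsythe, "On the asymptotic directions of the $s$-dimensional optimum gradient method", *Numer. Math.* **11** (1968) 57–76.

[10] F. Goyens, A. Eftekhari and N. Boumal, "Computing second-order points under equality constraints: revisiting Fletcher's augmented Lagrangian", *J. Optim. Theory Appl.* **201** (2024) 1198–1228.

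[11] S. Huang, Z. Wan and S. Deng, "A modified projected conjugate gradient algorithm for unconstrained optimization problems", *ANZIAM J.* **54** (2013) 143–152.

[12] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function", *Optim. Methods Softw.* **28** (2013) 478–484.

[13] S. Karimi and S. Vavasis, "Nonlinear conjugate gradient for smooth convex functions", arXiv:2111.11613.

[14] J. Kelner, A. Marsden, V. Sharan, A. Sidford, G. Valiant and H. Yuan, "Big-step-little-step: efficient gradient methods for objectives with multiple scales", *Proc. Mach. Learn. Res.* **178** (2022) 2431–2540.

[15] Q. Lin, R. Ma and Y. Xu, "Complexity of an inexact proximal-point penalty method for constrained smooth non-convex optimization", *Comput. Optim. Appl.* **82** (2022) 175–224.

[16] D. G. Luenberger, "Convergence rate of a penalty-function scheme", *J. Optim. Theory Appl.* **7** (1971) 39–51.

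[17] J. J. Moré, B. S. Garbow and K. E. Hillstrom, "Testing unconstrained optimization software", *ACM Trans. Math. Software* **7** (1981) 17–41.

[18] C. C. Paige, "Error analysis of the Lanczos algorithm for tridiagonalizing a symmetric matrix", *J. Inst. Math. Appl.* **18** (1976) 341–349.
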